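# Fixed-Degree Sums of Squares with Rational Exponents: Convergence for Polynomial Programs and Sharp Denominator Bounds for Positive Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial program having rational exponents acquires integer exponents under a substitution $x_j=z_j^q$. We show that this substitution by itself closes the duality gap. Fix a rational degree that is at least that of the objective and exceeds those of the constraints, including the variable bounds. Then the sums of squares relaxations of this fixed degree converge to the global optimum as the common denominator of the exponents grows. No branching is used, and lower bounds may be zero. We also prove that if $f$ is a positive definite form, then $f(z_1^q,\dots,z_n^q)$ is a sum of squares of polynomials for every $q\ge\exp(C\kappa^{1/4})$. Here $\kappa$ is the ratio of the maximum to the minimum of $f$ on the unit sphere, and $C$ depends only on the degree and on $n$. In five or more variables and every even degree at least four, this bound is optimal up to $C$. The lower bound holds even for the number of terms in squares having arbitrary real exponents.

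**Key words:** Polynomial programs, Rational exponents, Signomials, Sums of squares, Positivstellensatz, Global optimization.

## 1. Introduction

We study lower bounds for the problem

$$\mathbf{PP}(\Omega):\quad \text{Minimize }\{\phi_0(x):\ \phi_i(x)\le\beta_i,\ i=1,\dots,m,\ x\in\Omega\},$$

where $\Omega=\{x:0\le \ell_j\le x_j\le u_j<\infty,\ j=1,\dots,n\}$. Each $\phi_i$ is a real linear combination of monomials having nonnegative rational exponents. The *degree* of such a function is the largest sum of the exponents in one of its terms.

Sherali (1998) solves PP($\Omega$) by extending the Reformulation-Linearization Technique (RLT) of Sherali and Tuncbilek (1992). His relaxations have a fixed degree, and convergence comes from branching. He sets aside the alternative of making the exponents integral by substitution, because it enlarges the problem. The hierarchies of Lasserre (2001) and Parrilo (2003) do not branch, but they let the degree grow. This paper concerns a third possibility: keep both the box and the degree fixed, and refine only the denominator of the exponents.

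Without constraints, this is a question about Hilbert's seventeenth problem. For which forms $f$ is $f(z^q)\equiv f(z_1^q,\dots,z_n^q)$ a sum of squares? For odd $q$, such an identity proves that $f\ge0$ on all of $\mathbb R^n$. The forms that arise from the arithmetic-geometric mean inequality have this property for large $q$ (Reznick, 1989; Powers and Reznick, 2021). Related binomial squares with rational exponents are used by Magron and Wang (2020). On the other hand, the nonnegative Horn form has the property for no $q$ (Powers and Reznick, 2021). Bodirsky et al. (2022) show that a single $q$ serves all nonnegative polynomials with a given support exactly when these form a projection of a spectrahedron.

The established general certificates multiply $f$ by another function or let the degree grow. Reznick (1995) showed that $\|x\|^{2r}f$ is a sum of squares for positive definite $f$ and large $r$, and Fang and Fawzi (2021) obtained $r=O(\kappa^{1/2})$. The signomial hierarchies of Chandrasekaran and Shah (2016), Wang et al. (2020), and Dressler and Murray (2022) likewise enlarge the Newton polytope. There is some dual evidence that this can be avoided. Functionals that are nonnegative on all squares with rational exponents are represented by measures (Berg et al., 1984; Bodirsky et al., 2022, Proposition 3.6), and Devinatz (1955) gives a local analogue for real exponents. These results supply no bound on the denominator.

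We prove the following.

* Putinar's theorem for forms of even degree holds in the degree of the objective once fractional powers are admitted, provided that the constraints have smaller degree (Theorem 1). This gives convergent fixed-degree relaxations of PP($\Omega$) (Corollary 1).
* A signomial with rational exponents that exceeds a positive multiple of the sum of its monomials is a sum of squares of signomials (Corollary 2).
* For unconstrained forms of a given even degree in a given number of variables, the gap at denominator $q$ is $O((\log q)^{-4})$ (Theorem 2).
* This order is attained in five or more variables and every even degree at least four. Sparse squares with irrational exponents cannot improve it (Theorem 3).

To our knowledge, both the general representation theorems and the rate are new. The main step shows that denominator $q$ simulates an ordinary relaxation of degree proportional to $\log q$. The logarithm is the one familiar from polynomial approximation with the weight $e^{-|u|}$ (Freud et al., 1978). The fourth power comes from the decomposition of Fefferman and Phong (1978).

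Section 2 constructs the relaxations and proves the simulation result. Section 3 establishes convergence, and Section 4 determines the rate for forms. Section 5 gives two examples, and Section 6 concludes.

## 2. A substitution technique for generating relaxations

It is convenient to work with forms, that is, homogeneous polynomials, in $n\ge2$ variables. Fix an even degree $d\ge2$ and forms $g_1,\dots,g_r$ of even degrees $d_i<d$, where $r=0$ is allowed. Put $g_0=1$ and $d_0=0$. For an integer $q\ge1$, let $D=qd$ and define

$$\mathcal K_q=\Big\{\sum_{i=0}^r\sigma_i(z)\,g_i(z^q):\ \sigma_i\text{ is a sum of squares of forms of degree }q(d-d_i)/2\Big\}.$$

In the variables $x=z^q$, every summand has degree $d$, whatever the value of $q$.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S$ for the unit sphere, and we set

$$W(z)=\|z^q\|^d,\qquad Z=\{z\in\mathbb R^n:\|z^q\|=1\}.$$

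For an exponent vector $b$, $|b|$ is the sum of its entries. For a polynomial $H$, $\|H\|_1$ is the sum of the absolute values of its coefficients. A polynomial is *even* if all its terms have even total degree. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $d$, and the $g_i$.

We use freely that sums of squares of bounded degree form a closed cone, and that nonnegative univariate polynomials are sums of squares. Throughout this section, $L$ is a linear functional on the forms of degree $D$ that is nonnegative on $\mathcal K_q$. The first lemma is classical.

**LEMMA 1.** *We have $|L(z^b)|\le L(W)$ whenever $|b|=D$. Consequently, $W$ is interior to $\mathcal K_q$.*

*Proof.* Let $\mu$ be the maximum of $L(z^{2a})$ over $|a|=D/2$. By the Cauchy–Schwarz inequality, $|L(z^b)|\le\mu$ for all $b$. Suppose that $\mu>0$, and take a maximizer $a$ of largest Euclidean norm. If two entries $a_i,a_j$ were positive, the same inequality would make both $a\pm(e_i-e_j)$ maximizers, and one of them has larger norm. Hence $\mu=L(z_j^D)\le L(W)$ for some $j$. Thus every nonzero element of the dual cone is positive at $W$. □

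From now on we normalize by $L(W)=1$. We next bound $L$ on forms that are small on $Z$, even if their coefficients are very large. The proof uses a reproducing kernel of the type studied by de Branges (1968).

**LEMMA 2.** *Let $2\le N\le q/(2n^2)$, let $P$ be a form of degree $N$, and let $z^a$ be a monomial of degree $D-N$. Then*

$$|L(z^aP)|\le\Gamma\max_Z|P|,\qquad\text{where }\Gamma=C(\log q)^{3n}.$$

*Proof. Step 1: a kernel.* Put $w(t)=(1+t^{2N})^{1/2}$ and

$$E(t)=(t+i)\prod_{k=1}^N(t-e^{-i\theta_k}),\qquad \theta_k=\frac{(2k-1)\pi}{2N}.$$

For real $t$, we have $|E(t)|^2=(1+t^2)w(t)^2$. Write $E(\tan\alpha)=|E(\tan\alpha)|e^{-i\varphi(\alpha)}$ for $|\alpha|<\pi/2$, with $\varphi$ continuous. Then

$$\varphi'(\alpha)=1+\sum_{k=1}^N\frac{\sin\theta_k}{1-\sin2\alpha\cos\theta_k}.$$

This formula extends $\varphi$ to $\mathbb R$, with $\varphi(\alpha+\pi)=\varphi(\alpha)+(N+1)\pi$. The $k$th summand lies between $\frac12\sin\theta_k$ and $2/\sin\theta_k$, so

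$$cN\le\varphi'\le B\equiv CN\log N. \tag{1}$$

Let $\bar E$ be the polynomial with conjugate coefficients. For $t=\tan\alpha$ and $y=\tan\beta$, define

$$K_\alpha(y)=\frac{E(y)\bar E(t)-\bar E(y)E(t)}{2\pi i\,(t-y)\,w(t)}=\frac{w(y)}{\pi}\Delta(\alpha,\beta),\qquad \Delta(\alpha,\beta)=\frac{\sin(\varphi(\alpha)-\varphi(\beta))}{\sin(\alpha-\beta)}.$$

This is a real polynomial in $y$ of degree at most $N$. Every polynomial $p$ of degree at most $N$ satisfies

$$p(y)=\int_{-\pi/2}^{\pi/2}\frac{p(\tan\alpha)}{w(\tan\alpha)}K_\alpha(y)\,d\alpha. \tag{2}$$

Indeed, for $\operatorname{Im}y>0$, the right side is

$$\frac{E(y)}{2\pi i}\int_{\mathbb R}\frac{p(t)\,dt}{E(t)(t-y)}-\frac{\bar E(y)}{2\pi i}\int_{\mathbb R}\frac{p(t)\,dt}{\bar E(t)(t-y)}.$$

Closing the contours in the upper and lower half-planes, respectively, gives $p(y)-0$. Both sides of (2) are polynomials in $y$, so (2) holds everywhere. Taking $p=K_\beta$ and $y=\tan\beta$ gives $\int\Delta(\alpha,\beta)^2d\alpha=\pi\varphi'(\beta)$.

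*Step 2: a polynomial majorant.* Let $\mu(\theta)=\min\{B,1/\operatorname{dist}(\theta,\pi\mathbb Z)\}$. By (1), $|\Delta(\alpha,\beta)|\le C\mu(\alpha-\beta)$. If $\operatorname{dist}(\sigma-\beta,\pi\mathbb Z)\le1/B$, then $|\Delta(\sigma,\beta)|\ge cN$ and $\mu(\alpha-\sigma)\ge\frac12\mu(\alpha-\beta)$. Since $w\ge1$, the polynomial

$$M_\alpha(y)=\frac{CB}{N^2}\int_{-\pi/2}^{\pi/2}\mu(\alpha-\sigma)K_\sigma(y)^2\,d\sigma$$

therefore satisfies $M_\alpha\ge|K_\alpha|$ on $\mathbb R$ for a suitable $C$. The integral of $\mu$ over a period is $O(\log N)$, so

$$\bar M(y)\equiv\int_{-\pi/2}^{\pi/2} M_\alpha(y)\,d\alpha\le C(\log N)^3w(y)^2. \tag{3}$$

*Step 3: several variables.* Assume that $\max_Z|P|=1$. Since $|a|\ge q$, some entry of $a$, say $a_n$, is at least $2nN$. Since $N\le q$, the polynomial $p(y)=P(y_1,\dots,y_{n-1},1)$ satisfies

$$|p(y)|\le\Big(1+\sum_k y_k^{2q}\Big)^{N/(2q)}\le\prod_kw(y_k).$$

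Applying (2) in each variable gives $p=\int\vartheta(\alpha)\prod_kK_{\alpha_k}(y_k)\,d\alpha$ with $|\vartheta|\le1$.

For $|\vartheta|\le1$, the polynomial $\prod_kM_{\alpha_k}(y_k)+\vartheta\prod_kK_{\alpha_k}(y_k)$ is a nonnegative combination of the products $\prod_k(M_{\alpha_k}\pm K_{\alpha_k})(y_k)$, and so it is a sum of squares. By integration, $\prod_k\bar M(y_k)\pm p$ are sums of squares. Now use (3) on one factor at a time, and homogenize. We find that

$$C(\log q)^{3n}\prod_{k<n}(z_n^{2N}+z_k^{2N})\ \pm\ z_n^{(2n-3)N}P$$

are sums of squares. Call these forms $U\pm U'$.

Write $z^a=z_n^{(2n-3)N}z^{a'}z^{a''}$ with $|a'|=|a''|$. Put $V=\frac12(z^{2a'}+z^{2a''})$ and $V'=z^{a'+a''}$. Then $V\pm V'$ are sums of squares, and hence so are $UV\pm U'V'$. Thus $|L(z^aP)|\le L(UV)$, and Lemma 1 completes the proof. □

The next lemma explains what a large denominator provides. On $Z$, monomials of high degree are close to forms of low degree.

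**LEMMA 3.** *Let $A,T\ge1$, and let $M$ be an integer with $q/A\le M\le q$. Suppose that $|b|\le Tq$, that $|b|\equiv M\pmod2$, and that each nonzero entry of $b$ is at least $q/A$. Then some form $P$ of degree $M$ satisfies*

$$\max_Z|z^b-P|\le C^Tq^{-c},$$

*where $c,C$ depend only on $n$ and $A$.*

*Proof.* We may assume that $q$ is large. Write $x=z^q$, $\rho=\|x\|$, and $\lambda=(|b|-M)/q\in[-1,T]$. The function $h(z)=z^b\rho^{-\lambda}$, with $h(0)=0$, agrees with $z^b$ on $Z$. It satisfies $h(tz)=t^Mh(z)$ for all real $t$, and $|h|\le\rho^{M/q}$.

*Step 1: coordinate subspaces.* Suppose that $\rho\le1$. We claim that replacing $z_j$ by zero changes $h$ by at most $C^T|x_j|^{1/A}$. There are three cases.

* If $b_j>0$, the new value is zero, and $|h|\le\rho^{1/A}|x_j/\rho|^{1/A}$.
* If $b_j=0$ and $\rho\le2|x_j|$, both values are at most $(2|x_j|)^{1/A}$ in modulus.
* Otherwise, $h$ is multiplied by $(1-x_j^2/\rho^2)^{-\lambda/2}$, and so it changes by at most $C^T\rho^{1/A}x_j^2/\rho^2$.

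For $S\subseteq\{1,\dots,n\}$, let $z_S$ be $z$ with the entries outside $S$ set to zero. Put

$$h_S(z)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h(z_{S'}).$$

Then $h=\sum_{S\neq\emptyset}h_S$, and by the claim, $|h_S|\le C^T\min_{j\in S}|x_j|^{1/A}$ when $\rho\le1$. By homogeneity and continuity, it suffices to approximate each $h_S$ by a form in $z_S$, at points where $\|x_S\|=1$ and no coordinate in $S$ vanishes. If $|S|=1$, then $h_S$ is already a form. Otherwise, relabel $S=\{0,\dots,s\}$.

*Step 2: logarithmic coordinates.* Put $y_j=z_j/z_0$ and $u_j=q\log|y_j|$ for $j=1,\dots,s$. Choose a monomial $z^a$ in $z_S$ of degree $M$, with all $a_j\ge\lfloor M/n\rfloor$. We have $\min_{j\in S}|x_j|\le e^{-\|u\|_1/n}$. Hence, with $\eta=1/(2n^2A)$,

$$|z^a|\le e^{-\eta\|u\|_1},\qquad |h_S|\le C^Te^{-\eta\|u\|_1}. \tag{4}$$

Expanding in sign characters, write

$$h_S/z^a=\sum_{\sigma\in\{0,1\}^s}\operatorname{sgn}(y)^\sigma\,\Phi_\sigma(u).$$

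Each $\Phi_\sigma$ is a combination, with bounded coefficients, of the functions $|h(z_{S'})/z^a|$. Those that are not identically zero equal

$$\exp\Big(\sum_j(b_j-a_j)u_j/q\Big)\Big(\sum_{j\in S'}e^{2u_j}\Big)^{-\lambda/2},\qquad u_0\equiv0.$$

For real $u$, this is at most $(\|x_S\|/\min_{j\in S}|x_j|)^{M/q}\le Ce^{\|u\|_1}$. In the strip $|\operatorname{Im}u_j|\le\pi/8$, the sum over $S'$ lies in the right half-plane, and its modulus is within a factor $\sqrt2$ of its value at $\operatorname{Re}u$. Thus $\Phi_\sigma$ is holomorphic in this strip, with $|\Phi_\sigma|\le C^Te^{\|\operatorname{Re}u\|_1}$.

For $0<\tau<1$, let $\chi(u)=\prod_j(1+\tau\cosh2u_j)^{-1}$. For real $u$,

$$0\le1-\chi\le\min\{1,n\tau e^{2\|u\|_1}\}\le(n\tau)^{\eta/2}e^{\eta\|u\|_1}.$$

By (4), replacing $h_S$ with $\chi h_S$ therefore costs at most $C^T\tau^{\eta/2}$. In the strip, $|\chi\Phi_\sigma|\le C^T\tau^{-n}e^{-\|\operatorname{Re}u\|_1}$. A contour shift in the Fourier transform gives

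$$\chi\Phi_\sigma(u)=\int_{\mathbb R^s}\Psi_\sigma(t)e^{it\cdot u}dt,\qquad|\Psi_\sigma(t)|\le C^T\tau^{-n}e^{-\pi\|t\|_1/8}. \tag{5}$$

*Step 3: a single frequency.* In this step, $y$, $u=q\log|y|$, $t$, and $\sigma\in\{0,1\}$ are scalars. Put $\theta=\eta/\pi$ and $K=\lfloor\sqrt q\rfloor$. For $|t|\le\frac\theta4\log q$, we construct a Laurent polynomial $R_{t,\sigma}$, with exponents at most $K+1$ in modulus, such that

$$|R_{t,\sigma}(y)-\operatorname{sgn}(y)^\sigma e^{itu}|\le Cq^{-1/2}e^{\eta|u|}\qquad\text{for all real }y\ne0. \tag{6}$$

By conjugation, we may take $t\ge0$. Let $\xi=1-e^{-t/\theta}\le1-q^{-1/4}$ and

$$v=\theta q\,\frac{y-y^{-1}}{y+y^{-1}}=\theta q\tanh(u/q).$$

Then $|v|\le\theta|u|$ and $|v/\theta-u|\le|u|^3/q^2$. Consider the binomial series

$$e^{itv/\theta}=(1-\xi)^{-iv}=\sum_{k\ge0}\frac{iv(iv+1)\cdots(iv+k-1)}{k!}\,\xi^k.$$

Each coefficient has modulus at most $\prod_{j\ge1}(1+v^2/j^2)^{1/2}\le e^{\pi|v|/2}\le e^{\eta|u|/2}$. Also, $\xi^K/(1-\xi)\le C/q$. Hence the partial sum $\Pi(v)$ over $k\le K$ satisfies $|\Pi(v)-e^{itu}|\le Cq^{-1}e^{\eta|u|/2}$.

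Choose $K'\in\{K,K+1\}$ of the same parity as $\sigma$, and set

$$R_{t,\sigma}(y)=\Big(\frac{y+y^{-1}}2\Big)^{K'}\Pi(v)=\operatorname{sgn}(y)^\sigma\cosh^{K'}(u/q)\,\Pi(v).$$

This is a Laurent polynomial of the required kind. Since

$$0\le\cosh^{K'}(u/q)-1\le e^{2|u|/\sqrt q}-1\le Cq^{-1/2}e^{\eta|u|/2},$$

we obtain (6).

*Step 4: assembly.* Restrict the integral in (5) to $\max_j|t_j|\le\frac\theta4\log q$, and replace $\operatorname{sgn}(y)^\sigma e^{it\cdot u}$ by $\prod_jR_{t_j,\sigma_j}(y_j)$. Sum over $\sigma$, multiply by $z^a$, and take the real part. The result is a form of degree $M$, because $a_j\ge n(K+1)$ for large $q$. By (4)–(6), it differs from $h_S$ by at most $C^T(\tau^{\eta/2}+\tau^{-n}q^{-c})$. Taking $\tau=q^{-c/(2n)}$ completes the proof. □

We can now convert $L$ into an almost feasible solution of an ordinary relaxation of degree proportional to $\log q$.

**LEMMA 4.** *For $q\ge C$, there is a linear functional $\Lambda$ on the even polynomials in $x$ of degree at most $c\log q$ that has the following properties within this range of degrees:*

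(i) $|\Lambda(H)|\le C(\log q)^{3n}\max_{\mathbb S}|H|+q^{-c}\|H\|_1$;

(ii) $|\Lambda(F)-L(F(z^q))|\le q^{-c}\|F\|_1$ *for every form $F$ of degree $d$;*

(iii) $\Lambda(g_ih^2)\ge-q^{-c}\|h\|_1^2$ *for every even $h$ and $i=0,\dots,r$.*

*Proof.* Put $N=4\lfloor q/(8n^2)\rfloor$. Call a monomial in $z$ *admissible* if each of its nonzero exponents is at least $N/4$, and call a polynomial admissible if all its terms are. Products of admissible polynomials are admissible, and so is every polynomial in $x=z^q$.

Apply Lemma 3 with $A=16n^2$ and $T=c_1\log q$, where $c_1$ is so small that the error is at most $\epsilon\equiv q^{-c_2}$ for some $c_2>0$. Extending linearly, we obtain maps $J_M$, for $N/2\le M\le N$, into the forms of degree $M$, such that

$$\max_Z|h-J_Mh|\le\epsilon\|h\|_1. \tag{7}$$

Here $h$ is any admissible polynomial of degree at most $Tq$ whose terms have the parity of $M$. All polynomials below have degree at most $(c\log q+C)q$ in $z$. This is at most $Tq$ if $c\le c_1/2$ and $q$ is large.

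*Step 1: definition of $\Lambda$.* Given an even $k$ with $2\le k\le d$, fix an integer $K\ge nk/2$ with $K\equiv k/2\pmod2$. Every term of $\|x\|^{2K}$ is divisible by some $x_j^k$. Hence

$$\|x\|^{2K}=\sum_\nu x_{j_\nu}^k\,p_\nu(x)^2, \tag{8}$$

where each $p_\nu$ is a multiple of a monomial of even degree. Take $k=d$, and set $\psi_\nu=z_{j_\nu}^Np_\nu(z^q)^2$. Then $\sum_\nu z_{j_\nu}^{D-N}\psi_\nu=1$ on $Z$. For even admissible $H$, define

$$\Lambda(H)=\sum_\nu L\big(z_{j_\nu}^{D-N}J_N(\psi_\nu H)\big).$$

Lemma 2 and (7) give $|\Lambda(H)|\le C\Gamma(\max_Z|H|+\epsilon\|H\|_1)$, which proves (i).

*Step 2: an exchange relation.* Let $z^a$ be admissible of degree $D-N$, and let $h$ be even and admissible. We claim that, for each $j$,

$$\big|L\big(z^aJ_N(z_j^{D-N}h)\big)-L\big(z_j^{D-N}J_N(z^ah)\big)\big|\le C\Gamma\epsilon\|h\|_1. \tag{9}$$

Factor $z^a=m_1\cdots m_s$, where each $m_l$ is a power of one variable and has degree $k_l\in[N/4,N/2]$. Then $s\le C$. Put $m_l'=z_j^{k_l}$, so that $z_j^{D-N}=m_1'\cdots m_s'$.

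Exchange $m_l$ with $m_l'$, one index at a time. A single exchange replaces $L(z^bm_lJ_N(m_l'h'))$ by $L(z^bm_l'J_N(m_lh'))$. Here $h'$ is admissible, its terms have the parity of $N-k_l$, and $\|h'\|_1=\|h\|_1$. Monomials are bounded by one on $Z$. Therefore, by (7) and Lemma 2, both numbers are within $2\Gamma\epsilon\|h\|_1$ of

$$L(z^bm_lm_l'\,J_{N-k_l}h').$$

This proves (9).

Apply (9) to each term in the definition of $\Lambda(z^ah)$. The form $\sum_\nu J_N(z_{j_\nu}^{D-N}\psi_\nu h)$ is within $C\epsilon\|h\|_1$ of $h$ on $Z$. Thus Lemma 2 gives, for every form $P$ of degree $N$,

$$|\Lambda(z^ah)-L(z^aP)|\le C\Gamma\big(\epsilon\|h\|_1+\max_Z|h-P|\big). \tag{10}$$

*Step 3: conclusion.* A monomial of degree $d$ in $x$ can be written as $z^az_j^N$ with $z^a$ admissible. Taking $h=P=z_j^N$ in (10) proves (ii).

For (iii), use (8) with $k=d-d_i\ge2$. On $Z$,

$$g_ih^2=\sum_\nu g_i(z^q)\,z_{j_\nu}^{qk-N}h_\nu^2,\qquad h_\nu\equiv z_{j_\nu}^{N/2}(p_\nu h)(z^q).$$

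By Step 1, the values of $\Lambda$ on the two sides differ by at most $C\Gamma\epsilon\|h\|_1^2$. Each $h_\nu$ is even and admissible, and $P_\nu=(J_{N/2}h_\nu)^2$ is within $C\epsilon\|h\|_1^2$ of $h_\nu^2$ on $Z$. Every monomial of $g_i(z^q)z_{j_\nu}^{qk-N}$ is admissible and has degree $D-N$. By (10), $\Lambda(g_ih^2)$ is therefore within $C\Gamma\epsilon\|h\|_1^2$ of

$$\sum_\nu L\big(g_i(z^q)\,z_{j_\nu}^{qk-N}P_\nu\big).$$

This sum is nonnegative, since $qk-N$ is even and so each argument of $L$ lies in $\mathcal K_q$. □

## 3. Convergence of the relaxations

We shall use the following identity on $\mathbb S$, in which $p_e$ and $p_o$ are the even and odd parts of a polynomial $p$:

$$\tfrac12\big(p(x)^2+p(-x)^2\big)=p_e^2+\sum_j(x_jp_o)^2. \tag{11}$$

It replaces arbitrary squares by squares of even polynomials.

**THEOREM 1** (Fixed-degree representation). *Let $F$ be a form of even degree $d\ge2$, and let $g_1,\dots,g_r$ be forms of even degrees less than $d$. Suppose that $F>0$ on $\{x\in\mathbb S:g_i(x)\ge0\ \forall i\}$. Then $F(z^q)\in\mathcal K_q$ for all sufficiently large integers $q$.*

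*Proof.* Choose $\varepsilon>0$ such that $F>2\varepsilon$ on the stated set. By the theorem of Putinar (1993), a polynomial that is positive on this set agrees on $\mathbb S$ with some $\sum_{i\ge0}\sigma_ig_i$, where the $\sigma_i$ are sums of squares. By (11), there are therefore even polynomials $h_{i\nu}$ such that

$$H=F-2\varepsilon\|x\|^d-\sum_{i,\nu}g_ih_{i\nu}^2$$

vanishes on $\mathbb S$. These polynomials do not depend on $q$.

Lemma 4 now gives $L(F(z^q))\ge2\varepsilon-O(q^{-c})$, uniformly over all normalized $L$. For large $q$, the form $F(z^q)-\varepsilon W$ thus lies in the closure of $\mathcal K_q$. Since $W$ is interior to this convex cone, $F(z^q)\in\mathcal K_q$. □

We return to PP($\Omega$), and denote its optimal value by $\nu^*$. Let $\gamma_1,\dots,\gamma_r$ be the constraint factors $\beta_i-\phi_i$ together with the bound factors $x_j-\ell_j$ and $u_j-x_j$. Put $\gamma_0=1$. Fix a rational number $\delta$ such that

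$$\delta\ge\deg\phi_0\qquad\text{and}\qquad\delta>\deg\gamma_i\quad\forall i. \tag{12}$$

Let $p$ be a common denominator of $\delta$ and of all the exponents. Define $\nu_q$ to be the supremum of those $\lambda$ for which

$$\phi_0-\lambda=\sum_{i=0}^r\sigma_i\gamma_i,\qquad\deg(\sigma_i\gamma_i)\le\delta, \tag{13}$$

where each $\sigma_i$ is a sum of squares of polynomials in the $x_j^{1/(2pq)}$. This is a semidefinite program, and $\nu_q\le\nu^*$.

**COROLLARY 1** (Convergence result). *Under (12), $\nu_q\to\nu^*$ as $q\to\infty$.*

*Proof.* Let $\lambda<\nu^*$. Substitute $x_j=(y_j/y_0)^{2p}$, and set

$$F=y_0^{2p\delta}(\phi_0-\lambda),\qquad g_i=y_0^{2p\deg\gamma_i}\gamma_i.$$

These are forms whose degrees satisfy the hypotheses of Theorem 1. At a point of the sphere where all $g_i\ge0$, the inequalities $u_jy_0^{2p}\ge y_j^{2p}$ force $y_0\ne0$. The corresponding $x$ is then feasible, and so $F>0$. Apply Theorem 1 and set $z_0=1$ to obtain (13) for all large $q$. □

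**REMARK 1.** For a quadratic objective and linear constraints, we may take $\delta=2$. For quadratic constraints, any rational $\delta>2$ will do. The strict inequality in (12) leaves room for nonconstant $\sigma_i$.

The same theorem applies to an arbitrary Newton polytope.

**COROLLARY 2.** *Let $\phi=\sum_{i=1}^m\alpha_ix^{a_i}$, where $a_i\in\mathbb Q^n$. Suppose that, for some $\varepsilon>0$, we have $\phi\ge\varepsilon\sum_ix^{a_i}$ for all $x>0$. Then $\phi$ is a sum of squares of signomials having rational exponents.*

*Proof.* The case $m=1$ is trivial. Otherwise, let $V$ be the closure of the set of vectors $(x^{a_i})_i/\sum_ix^{a_i}$, $x>0$. Then $V$ is the zero set, within the standard simplex, of finitely many homogeneous binomials $B_l$ (Geiger et al., 2006, Theorem 3.2, applied after scaling, translating, and homogenizing the exponents).

Choose an integer $k\ge1$ that exceeds all their degrees. Take $F(y)=\sum_i\alpha_iy_i^{2k}$, with the constraints $\pm B_l(y_1^2,\dots,y_m^2)\ge0$. If $y$ lies on the sphere and satisfies these constraints, then $(y_i^2)_i\in V$. Evaluating the hypothesis at $(x_1^k,\dots,x_n^k)$, normalizing, and passing to the limit gives $F(y)\ge\varepsilon\sum_iy_i^{2k}>0$.

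Apply Theorem 1, and substitute $z_i=x^{a_i/(2kq)}$. The constraint terms vanish, and $F(z^q)$ becomes $\phi$. □

## 4. The rate of convergence for forms

In this section there are no constraints, so that $\mathcal K_q$ is the cone of sums of squares of degree $qd$.

The next lemma is a version of the decomposition of Fefferman and Phong (1978). We include the proof because we need to keep track of fourth derivatives. Let $B_s$ be the open ball of radius $s$ about the origin. Call a family of smooth functions *bounded* if its derivatives of each order $k\ge0$ are uniformly bounded.

**LEMMA 5.** *For each bounded family of strictly positive functions on $B_2\subset\mathbb R^n$, there is a constant $C$ with the following property. Every member $F$ is, on $B_1$, a finite sum $\sum_\nu G_\nu^2$ of squares of smooth functions, where no point lies in more than $C$ of the supports, and where*

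$$\|\nabla^kG_\nu\|\le C\rho_\nu^{2-k}\quad(0\le k\le4)\qquad\text{for some numbers }\rho_\nu\in(0,1].$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Constants may depend on the family. Scale the family so that $F$ and the operator norms of $\nabla^2F$ and $\nabla^4F$ are at most $1/16$. For $\|x\|\le1$, put

$$\rho(x)=\max\{F(x)^{1/4},\|\nabla^2F(x)\|^{1/2}\}\le\tfrac12,\qquad F_x(y)=\rho(x)^{-4}F(x+\rho(x)y).$$

Then $\max\{F_x(0),\|\nabla^2F_x(0)\|\}=1$, and the derivatives of $F_x$ of each order $k\ge4$ are bounded. Since $F_x(\pm y)\ge0$, the odd part of the cubic Taylor polynomial of $F_x$ is bounded on $B_1$. So the $F_x$ form a bounded family. In particular, $\rho(x+\rho(x)y)/\rho(x)\in[\frac12,2]$ whenever $\|y\|$ is below a small constant.

Fix a small $\theta>0$, and then a small $s>0$. If $F_x(0)\ge\theta$, then $F_x\ge\theta/2$ on $B_s$, and $\sqrt{F_x}$ has bounded derivatives there.

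Suppose instead that $F_x(0)<\theta$. The Hessian at $0$ then has norm one. The inequality $F_x(y)+F_x(-y)\ge0$ for $\|y\|=1$ excludes the eigenvalue $-1$. After a rotation, we therefore have $\partial_1^2F_x\ge\frac12$ on a neighborhood of $0$ whose size does not depend on $\theta$. Nonnegativity also gives $\|\nabla F_x(0)\|\le C\sqrt\theta$. Hence, for $y'=(y_2,\dots,y_n)$ with $\|y'\|<2s$, the function $\partial_1F_x(\cdot,y')$ has a unique zero $X(y')$ in this neighborhood. By the implicit function theorem, $X$ has bounded derivatives. Taylor's formula gives

$$F_x(y)=F_x(X,y')+(y_1-X)^2\int_0^1(1-t)\,\partial_1^2F_x\big(X+t(y_1-X),y'\big)\,dt.$$

The integral is at least $\frac14$, so the last term is the square of a function with bounded derivatives. The induction hypothesis applies to the first term, after scaling by $s$. In both cases, we obtain a decomposition $F_x=\sum_\mu G_{x,\mu}^2$ of the required kind on $B_s$, with scales $\rho_{x,\mu}\le1$.

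Now choose a maximal set of points $x_i$ in the closed unit ball for which the balls of radius $s\rho_i/8$ about $x_i$ are disjoint, where $\rho_i=\rho(x_i)$. This set is finite. Since $\rho$ varies slowly, the balls of radius $s\rho_i/2$ cover $B_1$, and those of radius $s\rho_i$ have bounded overlap. Normalizing bump functions supported in the latter gives $\sum_i\chi_i^2=1$ on $B_1$, with $\|\nabla^k\chi_i\|\le C\rho_i^{-k}$ for $k\le4$. The functions

$$\chi_i(x)\,\rho_i^2\,G_{x_i,\mu}\big((x-x_i)/\rho_i\big),$$

with scales $\rho_i\rho_{x_i,\mu}$, have the asserted properties. □

We combine this with inversion of a positive kernel, a device used by Fang and Fawzi (2021) and by Bach and Rudi (2023).

**LEMMA 6.** *Let $f$ be a form of even degree $d$ with $0\le f\le1$ on $\mathbb S$, and let $T\ge1$. There are even polynomials $h_\nu$ of degree at most $CT$, with $\sum_\nu\|h_\nu\|_1^2\le C^T$, such that*

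$$\max_{\mathbb S}\Big|f+C_0T^{-4}-\sum_\nu h_\nu^2\Big|\le CT^{-3n-4},$$

*where $C_0$ depends only on $n$ and $d$.*

*Proof.* Fix a smooth function $\chi$ that is supported in $B_2$ and equals one on $B_1$. Apply Lemma 5, rescaled to $B_3$, to $f+T^{-4}$. Multiply the resulting functions by $\chi$, and extend them with period $2\pi$ in each variable. This gives $F\equiv\chi^2(f+T^{-4})=\|G\|^2$, where $G=(G_\nu)$. By the bounded overlap, we have at every point $x$,

$$\|\nabla^2G(x)\|\le C,\qquad\sum_\nu|G_\nu(x)|\,\sup\|\nabla^4G_\nu\|\le C. \tag{14}$$

Let $S_T$ denote convolution with $T^nk(Tx)$, where $\hat k$ is real, even, smooth, supported in $[-1,1]^n$, and equal to one near the origin. All moments of $k$ of positive order vanish. By Taylor's formula,

$$\sup\|S_Tg-g\|\le C_jT^{-j}\sup\|\nabla^jg\|\qquad(j\ge1),$$

also for vector-valued $g$. Using $j=4$ and $j=2$ together with (14), we get

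$$\|S_TG\|^2-F=2G\cdot(S_TG-G)+\|S_TG-G\|^2=O(T^{-4}).$$

Moreover, $S_TF-F=O(T^{-3n-4})$. Thus $R=S_TF-\|S_TG\|^2$ is a trigonometric polynomial of degree at most $2T$ in each variable, with $|R|\le CT^{-4}$.

Choose an even Schwartz function $\Phi\ge0$ on $\mathbb R$ whose Fourier transform has compact support and is positive on $[-3,3]$. Choose a real even Schwartz function $\Theta$ with $\hat\Theta\hat\Phi=1$ on $[-2,2]$. Put $\Phi_T(x)=\prod_jT\Phi(Tx_j)$, and define $\Theta_T$ in the same way. Then

$$C_1T^{-4}+R=\Phi_T*\big[\Theta_T*(C_1T^{-4}+R)\big],$$

and the bracket is nonnegative for a large constant $C_1$. The periodization of $\Phi_T$ is a product of nonnegative univariate trigonometric polynomials of degree at most $CT$, so it is a sum of squares by the Fejér–Riesz theorem. Hence $C_1T^{-4}+R$ is a sum of squares as well. Adding $\|S_TG\|^2$, we obtain

$$S_TF+C_1T^{-4}=\sum_\nu t_\nu^2$$

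with real trigonometric polynomials $t_\nu$ of degree at most $CT$. By Parseval's identity, $\sum_\nu\|\hat t_\nu\|_1^2\le CT^n$.

Replace each exponential $e^{i\omega\cdot x}$ in $t_\nu$ by its Taylor polynomial, of degree a sufficiently large multiple of $T$. This polynomial has coefficient norm at most $e^{\|\omega\|_1}\le C^T$, and its error on $\mathbb S$ is at most $e^{-T}$. Finally, apply (11), and take $C_0=C_1+1$. □

**THEOREM 2** (Upper bound). *For every $n$ and every even $d\ge2$, there is a constant $C$ such that the following hold for all forms $f$ of degree $d$ in $n$ variables.*

(a) *If $0\le f\le1$ on $\mathbb S$ and $q\ge2$, then $f(z^q)+C(\log q)^{-4}\|z^q\|^d$ is a sum of squares.*

(b) *If $f$ is positive definite and $\kappa=\max_{\mathbb S}f/\min_{\mathbb S}f$, then $f(z^q)$ is a sum of squares for every integer $q\ge\exp(C\kappa^{1/4})$.*

*Proof.* The case $n=1$ is trivial, and Lemma 1 covers bounded $q$ in (a). For large $q$, apply Lemma 6 with $T=c'\log q$. We take $c'$ so small that the degrees are within the range of Lemma 4 and that $C^Tq^{-c}\le q^{-c/2}$. Apply Lemma 4(i) to

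$$H=f+C_0T^{-4}\|x\|^d-\sum_\nu h_\nu^2,$$

and use (ii) and (iii) on its parts. For every normalized $L$, this gives

$$L(f(z^q))+C_0T^{-4}\ \ge\ -C(\log q)^{3n}T^{-3n-4}-Cq^{-c/2}.$$

Hence $L(f(z^q))\ge-C(\log q)^{-4}$. Since the cone of sums of squares is closed, (a) follows by duality.

For (b), apply (a) to $(f-\|x\|^d\min_{\mathbb S}f)/\max_{\mathbb S}f$, and require that $C(\log q)^{-4}\le1/\kappa$. □

To show that the rate is exact, we use the quartic of Choi and Lam (1977),

$$Q(v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4,$$

which is nonnegative but is not a sum of squares. A lowest-order Taylor term of this kind is a known obstruction to sums of smooth squares (see Bony et al., 2006). The following proof makes that obstruction quantitative.

**THEOREM 3** (Lower bound). *Let $n\ge5$, let $d\ge4$ be even, and put*

$$f(x)=x_5^{d-4}\,Q(x_1-x_5,\dots,x_4-x_5).$$

*Suppose that $\varepsilon\ge0$, and that $f+\varepsilon\|x\|^d$ is, for $x>0$, a finite sum of squares of signomials with real exponents, each having at most $N\ge2$ terms. Then $\varepsilon\ge c(\log N)^{-4}$. In particular, the bounds of Theorem 2 are optimal up to the constant $C$.*

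*Proof.* We may enlarge $N$ so that $T\equiv\log N\ge3$, and we may assume that $\eta\equiv\varepsilon T^4\le1$. Set $x_j=e^{u_j}$ for $j\le4$, and $x_j=1$ for $j\ge5$. The signomials then form an entire vector-valued function $G(u)$. For real $u$,

$$\|G(u)\|^2=Q(e^{u_1}-1,\dots,e^{u_4}-1)+\varepsilon\|x\|^d\le Ce^{C\|u\|}. \tag{15}$$

We shall twice use the following estimate. Let $p$ be a vector-valued entire function of one variable, and let $R\ge2$. Then

$$\log\|p(i)\|\le\frac1\pi\int_{-R}^R\frac{\log^+\|p(t)\|}{1+t^2}\,dt+\frac CR\max_{|\zeta|=R}\log^+\|p(\zeta)\|. \tag{16}$$

This holds because $\log\|p\|$ is subharmonic. In the upper half-disc of radius $R$, harmonic measure at $i$ is dominated on the diameter by the Poisson kernel of the half-plane, and it gives the arc a mass of at most $C/R$.

*Step 1: a bound on a fixed complex ball.* Take real vectors $a,b$ of norm at most one, and put $p(\zeta)=G(a+\zeta b)$. A component of $p$ has the form $g(\zeta)=\sum_{l=1}^k\alpha_ly_l^\zeta$, with $k\le N$, nonzero $\alpha_l$, and distinct $y_l>0$. By (15), the $y_l$ lie in a fixed compact interval of $(0,\infty)$.

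Let $\sum_{j<k}w_jy^j$ interpolate the function $y\mapsto y^\zeta$ at these nodes. Then $g(\zeta)=\sum_{j<k}w_jg(j)$. Cauchy's formula, on a fixed contour around the interval in the right half-plane, bounds the divided differences of $y^\zeta$ by $C^Ne^{C|\zeta|}$. Newton's interpolation formula then gives $\sum_j|w_j|\le C^Ne^{C|\zeta|}$. Squaring, summing over the components, and using (15), we obtain

$$\|p(\zeta)\|^2\le e^{C(N+|\zeta|)}\sum_{j<N}\|p(j)\|^2\le e^{C(N+|\zeta|)}.$$

Now (15) and (16), with $R=N$, yield $\log\|p(i)\|\le C\log N$. Hence $\|G(u)\|\le e^{CT}$ for all complex $u$ with $\|u\|\le1$.

*Step 2: rescaling.* Put $H(v)=T^2G(v/T)$. For $\|v\|\le T$, Step 1 gives $\|H(v)\|\le e^{CT}$. If $v$ is also real, (15) gives $\|H(v)\|^2\le C(1+\|v\|^4)$. Apply (16) to $H(a+\zeta b)$ with $R=T-1$. It follows that $\|H\|\le C$ on the complex unit ball. By Cauchy's estimates, the homogeneous Taylor terms $H_0,\dots,H_4$ of $H$ are bounded by a constant that does not depend on $N$ or on the number of squares.

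*Step 3: comparison of Taylor terms.* By (15), the Taylor polynomial of $\|H(v)\|^2$ of degree four is $Q(v)$ plus a polynomial whose coefficients are $O(\eta)$. We compare terms on the real unit sphere. Degree zero gives $\|H_0\|=O(\eta^{1/2})$. Degree two gives $\|H_1\|^2+2H_0\cdot H_2=O(\eta)$, and so $\|H_1\|=O(\eta^{1/4})$. Degree four gives

$$Q-\|H_2\|^2=2H_0\cdot H_4+2H_1\cdot H_3+O(\eta)=O(\eta^{1/4}).$$

But $Q$ has positive distance from the closed cone of sums of squares of quadratic forms. Therefore $\eta\ge c$.

For the last assertion, note that a form of degree $qd/2$ in $z$ has at most $(qd/2+1)^n$ terms. Also, for $0<\varepsilon\le1$, the ratio $\kappa$ of the form $f+\varepsilon\|x\|^d$ is of order $1/\varepsilon$. □

## 5. Illustrative examples

The quartic $Q$ itself needs only the denominator two:

$$Q(z^2)=z_2^4(z_1^2-z_3^2)^2+(z_1^2z_3^2-z_4^4)^2+2z_1^2z_3^2(z_2^2-z_4^2)^2.$$

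Now consider $Q(x_1-x_5,\dots,x_4-x_5)+\varepsilon\|x\|^4$, in which the fourth-order zero of $Q$ has been moved into the positive orthant and then perturbed. By Theorems 2 and 3, the least $q$ that turns this form into a sum of squares satisfies $\log q=\Theta(\varepsilon^{-1/4})$ as $\varepsilon\to0$.

The second example shows that, with a zero lower bound, the bound-factor products of RLT cannot replace the squares in Corollary 1. Fix a rational $\delta\ge1$, put $a=1-1/(2\delta)$, and consider

$$\text{Minimize }\{(x^{1/2}-a)^2:\ 0\le x\le1\}.$$

The optimal value is zero. Substitute $x=z^k$, where $k$ is even and $D=\delta k$ is an integer. The RLT constraints of degree $D$ are the linearizations of $z^j(1-z)^{D-j}\ge0$. The functional $P\mapsto P(1)-P'(1)/D$ satisfies all of them, and it sends $x^\gamma$ to $1-\gamma/\delta$. Its objective value is

$$(1-1/\delta)-a^2=-\frac1{4\delta^2}$$

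for every $k$. Thus the gap of this linear relaxation does not tend to zero as the denominator grows.

## 6. Summary and extensions

Refining the denominator of the exponents is a route to global optimality that requires neither branching nor a growing degree. It succeeds for PP($\Omega$) under the degree condition (12), and for signomials with rational exponents that have a positive margin. For unconstrained forms in at least five variables and of even degree at least four, the worst-case gap has exact order $(\log q)^{-4}$.

This rate also settles the cost of the approach in the unconstrained case. In the worst case, accuracy $\varepsilon$ requires a square with $\exp(\Omega(\varepsilon^{-1/4}))$ terms, however the real exponents are chosen. Multipliers are therefore unnecessary for the existence of these certificates, but they reduce their size exponentially.

Several questions remain. For PP($\Omega$) we have proved convergence only, and finite bounds on the variables may allow a much faster rate. The exact rate for forms in three and four variables is not determined here. We have also not tracked how the constants depend on $n$ and $d$.

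## References

Bach, F. and A. Rudi (2023), Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials, *SIAM Journal on Optimization* **33**, 2137–2159.

Berg, C., J.P.R. Christensen and P. Ressel (1984), *Harmonic Analysis on Semigroups*. Springer, New York.

Bodirsky, M., M. Kummer and A. Thom (2022), Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

Bony, J.-M., F. Broglia, F. Colombini and L. Pernazza (2006), Nonnegative functions as squares or sums of squares, *Journal of Functional Analysis* **232**, 137–147.

Chandrasekaran, V. and P. Shah (2016), Relative entropy relaxations for signomial optimization, *SIAM Journal on Optimization* **26**, 1147–1173.

Choi, M.-D. and T.-Y. Lam (1977), Extremal positive semidefinite forms, *Mathematische Annalen* **231**, 1–18.

de Branges, L. (1968), *Hilbert Spaces of Entire Functions*. Prentice-Hall, Englewood Cliffs, NJ.

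Devinatz, A. (1955), The representation of functions as Laplace–Stieltjes integrals, *Duke Mathematical Journal* **22**, 185–191.

Dressler, M. and R. Murray (2022), Algebraic perspectives on signomial optimization, *SIAM Journal on Applied Algebra and Geometry* **6**, 650–684.

Fang, K. and H. Fawzi (2021), The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Mathematical Programming* **190**, 331–360.

Fefferman, C. and D.H. Phong (1978), On positivity of pseudo-differential operators, *Proceedings of the National Academy of Sciences USA* **75**, 4673–4674.

Freud, G., A. Giroux and Q.I. Rahman (1978), Sur l'approximation polynomiale avec poids exp(−|x|), *Canadian Journal of Mathematics* **30**, 358–372.

Geiger, D., C. Meek and B. Sturmfels (2006), On the toric algebra of graphical models, *Annals of Statistics* **34**, 1463–1492.

Lasserre, J.B. (2001), Global optimization with polynomials and the problem of moments, *SIAM Journal on Optimization* **11**, 796–817.

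Magron, V. and J. Wang (2020), SONC optimization and exact nonnegativity certificates via second-order cone programming, arXiv:2012.07903.

Parrilo, P.A. (2003), Semidefinite programming relaxations for semialgebraic problems, *Mathematical Programming* **96**, 293–320.

Powers, V. and B. Reznick (2021), A note on mediated simplices, *Journal of Pure and Applied Algebra* **225**, 106608.

Putinar, M. (1993), Positive polynomials on compact semi-algebraic sets, *Indiana University Mathematics Journal* **42**, 969–984.

Reznick, B. (1989), Forms derived from the arithmetic-geometric inequality, *Mathematische Annalen* **283**, 431–464.

Reznick, B. (1995), Uniform denominators in Hilbert's seventeenth problem, *Mathematische Zeitschrift* **220**, 75–97.

Sherali, H.D. (1998), Global optimization of nonconvex polynomial programming problems having rational exponents, *Journal of Global Optimization* **12**, 267–283.

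Sherali, H.D. and C.H. Tuncbilek (1992), A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique, *Journal of Global Optimization* **2**, 101–112.

Wang, A.H., P. Jaini, Y. Yu and P. Poupart (2020), A Positivstellensatz for conditional SAGE signomials, arXiv:2003.03731.
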